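# Vanishing Targets by Clipping: A Short Proof for Projection-Based Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The vanishing target theorem of Cyuzuzo Jambé, Quan and Patrinos states that, in projection-based learning, a layer with $L$-Lipschitz blocks contracts the learning signal by the factor $L/\sqrt{1+L^2}$. We derive it from one observation: if a projection moved its input farther than this factor allows, clipping the move would give a closer feasible point. The proof needs no perturbation expansion, limit or first-order condition, and it treats the general and Lipschitz cases together. It retains an additional factor $1/\sqrt K$ for a layer with $K$ output blocks, and we show that the resulting constant is optimal.

## 1 Introduction

Projection-based learning (PBL) trains a neural network by repeatedly projecting its variables onto local constraint sets [3, 1]. In the $\mathcal P$Torch algorithm [2], each layer receives a target for its output and uses projections to turn it into a target for its input. The vanishing target theorem [2, Theorem 4.1] shows that the distance between target and activation never grows along the way, and that it decays exponentially with depth when the layers are Lipschitz.

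The statement is elementary, but its proof in [2] has two features that one would like to remove.

C1. **An infinitesimal argument.** The projection is compared with a one-parameter family of feasible points. Expanding the squared distances, dividing by the parameter and taking a limit gives a first-order inequality.

C2. **An indirect route to the constant.** That inequality does not yet contain the contraction factor. It has to be combined with the estimate from the non-Lipschitz case to eliminate the output residual, after which the averaging argument is invoked again.

This suggests the following question.

> Can the contraction factor be read off from one explicit feasible point?

**Contributions** We show that it can.

1. **A proof by clipping.** One comparison shows that the input moves by at most $L/\sqrt{1+L^2}$ times the projection distance (Lemma 3.1). All claims of the theorem then follow from one averaging step (Theorem 4.1). The only tools are the triangle and Cauchy–Schwarz inequalities.
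2. **The optimal constant.** For a layer with $K$ output blocks, the proof gives the factor $L/\sqrt{K(1+L^2)}$. A shifted ReLU attains it (Example 5.1).

### 1.1 Related work

**Projection-based learning** The formulation with duplicated variables and consensus constraints is due to Elser [3]. Bergmeister et al. [1] implement it for general computation graphs and study the effect of depth experimentally. The only earlier proof of the vanishing target theorem that we know of is the one in [2]. We take three ingredients from it: the feasibility of the forward pass, the estimate for an average of copies, and the idea of moving the input along a segment with the parameters frozen. The factor $1/\sqrt K$ is also implicit in an intermediate line of that proof, where it is discarded. What we add is the clipping argument that removes C1 and C2, and the extremal example.

**Nearest points on Lipschitz graphs** The inequality in Lemma 3.1 expresses the classical fact that a proximal normal to a Lipschitz graph cannot be nearly horizontal. Variational analysis obtains it from coderivative bounds [4, Chapters 6 and 9]. We use none of that theory. Improving a supposed minimizer by truncation is a standard device in the calculus of variations.

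## 2 The backward pass as projection and averaging

This section explains the idea of the proof and recalls the part of [2, Algorithm 2] that determines the targets.

### 2.1 Intuitive description

A projection changes the input of a block by some amount $a$, and its parameters and output jointly by some amount $r$. The pair $(a,r)$ lies on a circle whose radius is the projection distance. No feasible point can produce a pair inside this circle.

If the block is $L$-Lipschitz, undoing one unit of the input change adds at most $L$ units to $r$, so $La+r$ does not increase. On the circle, $La+r$ has a unique maximum, in the direction $(L,1)$. A pair that started to the right of this point would therefore pass strictly below it, and hence inside the circle. So the projection cannot lie to the right of that point.

### 2.2 Mathematical description

All variables belong to finite-dimensional Euclidean spaces, and $\|\cdot\|$ is the Euclidean norm, also for tuples. Consider inputs $x_1,\dots,x_B$ and a network with $N$ layers. Layer $i$ has a parameter $\theta^{(i)}$, possibly empty, and $K_i$ output blocks. The forward pass computes

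$$h_b^{(0)}=x_b,\qquad h_{bk}^{(i)}=f_{ik}\big(h_b^{(i-1)},\theta^{(i)}\big),\quad k=1,\dots,K_i. \tag{1}$$

Omitting a subscript means stacking over it, so $h_b^{(i)}=(h_{bk}^{(i)})_k$ and $h^{(i)}=(h_b^{(i)})_b$.

Write $\operatorname{gph}f=\{(x,\theta,z):z=f(x,\theta)\}$, and let $\Pi_A(p)$ be the set of points of $A$ nearest to $p$. The backward pass starts from an output target $\bar h^{(N)}$. In [2] this is a proximal point of the loss, while here it may be arbitrary. For $i=N,\dots,1$, every pair $(b,k)$ projects its own copy of the variables,

$$\big(\tilde h_b^{(i-1,k)},\tilde\theta_b^{(i,k)},\tilde h_{bk}^{(i)}\big)\in\Pi_{\operatorname{gph}f_{ik}}\big(h_b^{(i-1)},\theta^{(i)},\bar h_{bk}^{(i)}\big), \tag{2}$$

and the consensus step averages the input copies into the next target,

$$\bar h_b^{(i-1)}=\frac1{K_i}\sum_{k=1}^{K_i}\tilde h_b^{(i-1,k)}. \tag{3}$$

The algorithm presupposes that nearest points exist in (2), and we allow any choice among them. Its other operations, including the optimizer step on $\theta^{(i)}$, do not affect the targets of the current pass. Throughout, $h^{(i)}$ and $\theta^{(i)}$ denote the values in the forward pass. The *target signal magnitude* is

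$$\delta^{(i)}:=\|\bar h^{(i)}-h^{(i)}\|,\qquad i=0,\dots,N.$$

## 3 Clipping a projection

We first consider a single block.

**Lemma 3.1.** *Let $(\tilde x,\tilde\theta,\tilde z)$ be a point of $\operatorname{gph}f$ nearest to $(x,\theta,z)$, at distance $\rho$. If $f(\cdot,\tilde\theta)$ is $L$-Lipschitz, then*

$$\|\tilde x-x\|\le\frac{L}{\sqrt{1+L^2}}\,\rho .$$

*Proof.* Put $a=\|\tilde x-x\|$, $r=\|(\tilde\theta,\tilde z)-(\theta,z)\|$ and $t=\rho/\sqrt{1+L^2}$. Suppose that $a>Lt$. The plane vectors $(a,r)$ and $(Lt,t)$ are then distinct and both have length $\rho>0$. Their inner product is therefore less than $\rho^2$, which means that $La+r<(1+L^2)t$.

Now clip the input: let $x'$ be the point of the segment $[x,\tilde x]$ at distance $Lt$ from $x$, and let $z'=f(x',\tilde\theta)$. Since $\|x'-\tilde x\|=a-Lt$, we have

$$\|(\tilde\theta,z')-(\theta,z)\|\le r+\|z'-\tilde z\|\le r+L(a-Lt)<t .$$

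The squared distance from $(x',\tilde\theta,z')\in\operatorname{gph}f$ to $(x,\theta,z)$ is thus less than $(Lt)^2+t^2=\rho^2$, a contradiction. □

## 4 Decay of the target signal with depth

Set $c_i:=L_i/\sqrt{1+L_i^2}$ if every block $f_{ik}$ of layer $i$ is $L_i$-Lipschitz in its first argument, and set $c_i:=1$ otherwise. The following statement contains all of [2, Theorem 4.1].

**Theorem 4.1.** *Every backward pass (2)–(3) satisfies*

$$\delta^{(i-1)}\le\frac{c_i}{\sqrt{K_i}}\,\delta^{(i)},\qquad i=1,\dots,N. \tag{4}$$

*In particular, $\delta^{(i-1)}\le\delta^{(i)}$ for every layer, and $\delta^{(i-1)}\le\frac{L_i}{\sqrt{1+L_i^2}}\delta^{(i)}$ for every layer with $L_i$-Lipschitz blocks. If all layers are of the latter kind, then*

$$\delta^{(i)}\le c^{N-i}\delta^{(N)},\qquad c:=\max_{1\le j\le N}c_j<1 .$$

*Proof.* Fix $i$ and $b$, and let $\rho_k$ be the projection distance in (2). The point $(h_b^{(i-1)},\theta^{(i)},h_{bk}^{(i)})$ is on the graph by (1), so $\rho_k\le\|\bar h_{bk}^{(i)}-h_{bk}^{(i)}\|$. The $k$th input copy moves by at most $c_i\rho_k$: this is trivial if $c_i=1$, and it is Lemma 3.1 otherwise. By (3) and the triangle and Cauchy–Schwarz inequalities,

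$$\|\bar h_b^{(i-1)}-h_b^{(i-1)}\|\le\frac{c_i}{K_i}\sum_{k=1}^{K_i}\|\bar h_{bk}^{(i)}-h_{bk}^{(i)}\|\le\frac{c_i}{\sqrt{K_i}}\,\|\bar h_b^{(i)}-h_b^{(i)}\| .$$

Squaring and summing over $b$ gives (4). The other claims follow from $K_i\ge1$ and $c_i\le1$, and by iterating (4). □

**Remark 4.2.** The Lipschitz bound is used only at the projected parameters $\tilde\theta_b^{(i,k)}$, so the proof also covers the weaker hypothesis of [2, Remark 4.2]. For a linear layer, one may take $L_i$ to be the largest norm of a projected weight row. Even without a bound on the weights, (4) shows that a linear layer with $K_i$ rows contracts the signal by the factor $1/\sqrt{K_i}$.

## 5 Optimality of the constant

The proof is now complete. We close with an example showing that its constant cannot be improved.

**Example 5.1.** Let $L>0$, $K\ge1$ and $\sigma=\sqrt{1+L^2}$. Take one sample with scalar input $0$, and one parameter-free layer whose $K$ blocks all equal the $L$-Lipschitz function

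$$f(x)=\max\{0,\;Lx+1-\sigma\}.$$

Every forward output is $0$. Give every block the target $s\ge1$. This is the proximal target of [2] for the loss $\frac12\|u-y\|^2$ with proximal parameter $1$ and label $y=(2s,\dots,2s)$.

The graph of $f$ lies in the union of the lines $z=0$ and $z=Lx+1-\sigma$. Their distances from $(0,s)$ are $s$ and $\rho=1+(s-1)/\sigma\le s$, respectively. The nearest point on the second line is $(L\rho/\sigma,\;s-\rho/\sigma)$. It has positive height, so it belongs to the graph and is a valid projection. Choosing it in every block gives

$$\frac{\delta^{(0)}}{\delta^{(1)}}=\frac{\rho}{s}\cdot\frac{L}{\sqrt{K(1+L^2)}} .$$

For $s=1$ we have $\rho=s$, and (4) is an equality. For $s>1$ we have $\rho<s$, so the projection is unique, and $\rho/s\to1$ as $s\downarrow1$. Hence no rule for breaking ties yields a smaller constant.

## 6 Conclusion and future outlook

The vanishing target theorem follows from two feasible points and one average. The forward pass bounds the projection distance, the clipped point bounds the share of that distance spent on the input, and consensus divides the result by $\sqrt{K_i}$.

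The constant is optimal among Lipschitz layers, but particular layers may contract more strongly. In Example 5.1 all input copies move in the same direction, whereas the copies in a linear layer can partly cancel. Measuring this cancellation during training would help to separate the loss of signal due to projection from the loss due to consensus.

## References

[1] A. Bergmeister, M. K. Lal, S. Jegelka, and S. Sra. "A Projection-Based Framework for Gradient-Free and Parallel Learning". In: *International Conference on Artificial Intelligence and Statistics*. PMLR 300, 2026, pp. 2746–2754. arXiv:2506.05878.

[2] J. Cyuzuzo Jambé, J. Quan, and P. Patrinos. "$\mathcal P$Torch: Narrowing the Gap Between Projection and Gradient-Based Learning". In: *Advances in Neural Information Processing Systems*. 2026.

[3] V. Elser. "Learning without loss". In: *Fixed Point Theory and Algorithms for Sciences and Engineering* 2021.1 (2021), article 12. arXiv:1911.00493.

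[4] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.
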